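# Tight Bounds for Stream Task Allocation in Terms of the Communication-to-Computation Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

A stream processing platform must decide which tasks share a machine. Collocated tasks slow each other down, whereas separated tasks pay for transferring data. Eidenbenz and Locher formalized this trade-off and gave a constant-factor approximation for series-parallel-decomposable (SPD) graphs, assuming at least logarithmically many resources and that computation dominates communication. For general instances with $n$ tasks, their guarantee is the trivial factor $n$.

We determine, up to constant factors, how the approximability of this problem depends on the relative cost of communication. Let $\rho\ge1$ bound the ratio between the weight of an edge and the combined weight of its two tasks. We give an $O(\sqrt\rho)$-approximation for all directed acyclic graphs and any number of resources, even of different speeds. For SPD graphs and identical resources, we also give an $O(\gamma^{1/3})$-approximation, where $\gamma\ge1$ bounds the ratio between the largest edge weight and the smallest task weight. Unless P = NP, both ratios are optimal up to a constant factor for every fixed value of the parameter, when the number of resources is part of the input.

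## I. Introduction

A streaming application is a network of tasks that run permanently and pass data items to one another. Its response time depends on how the tasks are placed on the available machines. If many tasks share a machine, each of them receives little processing capacity. If neighboring tasks run on different machines, their data must cross the network. A good allocation has to balance these two effects on all paths of the network at once.

Eidenbenz and Locher [1] cast this as the *task allocation problem* and proved it NP-hard. For $n$ tasks and $c$ resources they obtained the approximation ratio $O(n^{O(1/c)})$ under two restrictions: the topology must be series-parallel-decomposable (SPD), and transfer costs must never exceed processing costs by more than a constant factor. The second restriction allows an algorithm to ignore communication. They showed that several greedy strategies fail without it. Large transfer costs, arbitrary topologies, and non-uniform resources were left open.

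In this paper, we find the best approximation ratio that can be achieved when communication cannot be ignored. Suppose that no edge weighs more than $\rho$ times the sum of the weights of its endpoints. Our main algorithm achieves the ratio $O(\sqrt\rho)$ on every directed acyclic graph, independently of $n$ and $c$, and it extends to resources of different speeds. We prove that a ratio below a constant multiple of $\sqrt\rho$ is NP-hard to achieve for every sufficiently large fixed $\rho$, already on SPD graphs. If no edge weighs more than $\gamma$ times the *lightest* task, the exponent changes: for SPD graphs and identical resources, the best possible ratio is $\Theta(\gamma^{1/3})$ unless P = NP. In particular, this settles the case of SPD graphs with uniform tasks. The matching lower bounds use instances in which the number of resources grows with $n$.

Our methods also apply when the weights are unrestricted. We obtain the ratio $O(\min\{D,\sqrt{n\log n}\})$, where $D$ is the depth of the graph, and the linear dependence on $D$ is optimal for fixed $D$ unless P = NP. We do not determine the optimal dependence on $n$, but we show that it is not polylogarithmic unless P = NP, even for SPD graphs and two resources.

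Section II presents the model and the lower bounds. The algorithms are developed in Section III. Section IV discusses related work, and Section V concludes.

## II. Model

We first recall the problem and the graph class from [1], and then prove the hardness results.

### A. Task Allocation

A *streaming graph* is a directed acyclic graph $G=(V,E)$ with $n\ge2$ tasks, rational task weights $w(v)>0$, and rational edge weights $b(e)\ge0$. An *allocation* $r$ maps the tasks to $c$ resources. The resources are identical except in Section III-D. The *load* $n(R)$ of a resource $R$ is the number of tasks mapped to it. An edge is *cut* if its endpoints lie on different resources. The cost of a directed path $P$ is
$$d(P):=\sum_{v\in P}w(v)\,n(r(v))+\sum_{e\in P,\ e\text{ cut}}b(e).$$
The first sum is the *processing cost* of $P$, and the second is its *transfer cost*.

**Problem II.1 (Task Allocation).** Given $G$ and $c$, find an allocation that minimizes $d(G):=\max_P d(P)$.

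The optimal cost is denoted by $\mathrm{OPT}$. Since costs are nonnegative, the maximum is always attained on a source-sink path. The *depth* $D$ is the largest number of tasks on a path. The *local* and the *global communication-to-computation ratio* are
$$\rho:=\max\Big\{1,\ \max_{(u,v)\in E}\frac{b(u,v)}{w(u)+w(v)}\Big\},\qquad \gamma:=\max\Big\{1,\ \frac{\max_e b(e)}{\min_v w(v)}\Big\}.$$
Note that $\rho\le\gamma$. All our algorithms are deterministic, and their running times are polynomial in the input size for all values of $\rho$ and $\gamma$.

### B. Series-Parallel-Decomposable Graphs

The *parallel composition* $G_1\circ_pG_2$ is the disjoint union of $G_1$ and $G_2$. The *serial composition* $G_1\circ_sG_2$ additionally contains an edge from every sink of $G_1$ to every source of $G_2$. A graph is *SPD* if it can be built from single tasks by these operations. Its construction is recorded in a binary *SPD tree*, which we assume to be given. A tree node $z$ represents an induced subgraph $G_z$. When a set of tasks appears in a composition, it stands for the edgeless graph on that set.

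### C. General Bounds

One reduction yields the lower bounds in terms of $\rho$, $\gamma$, and $D$.

**Theorem II.2.** For every integer $k\ge42$, it is NP-hard to distinguish $\mathrm{OPT}\le41k^2$ from $\mathrm{OPT}\ge k^3$ on SPD graphs with $D=2k+2$ and $c=n$. This holds both

(a) for instances with $\rho\le k^2$, and

(b) for instances with unit task weights and $\gamma=k^3$.

*Proof.* Guruswami and Lee [2] proved that, for all constants $k,C\ge2$, it is NP-hard to distinguish the following two cases for a $2k$-uniform hypergraph $H=(U,F)$.

- *Yes:* There is a coloring $\chi:U\to\{1,\dots,k\}$ under which every hyperedge contains all $k$ colors.
- *No:* Every coloring of $U$ with $C$ colors has a monochromatic hyperedge.

We take $C=k$ and delete isolated vertices from $H$.

For every hyperedge $f$ and every *level* $j\in\{1,\dots,k\}$, we create a *cable*. It contains $k^3$ *links* $(p_i,q_i)$, which are disjoint edges of weight $k^2$. The links are labeled with the vertices of $f$ in cyclic order, so any $2k$ consecutive links carry all vertices of $f$. Each endpoint $u$ of a link has an edge to a private task $u'$, its *tap*. For $1\le i<k^3$, there is a *joint* $g_i$ with incoming edges from $q_i'$ and $p_{i+1}'$. These edges into taps and joints have weight $k^3$. If directions are ignored, the cable is the path
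$$p_1',\,p_1,\,q_1,\,q_1',\,g_1,\,p_2',\,p_2,\,q_2,\,q_2',\,g_2,\dots$$
The endpoints of links have weight 1. Taps and joints have weight $k$ in case (a) and weight 1 in case (b). This gives the stated bounds on $\rho$ and $\gamma$.

We now embed the cables into an SPD graph. Fix a vertex $a\in U$. Let $L_{2j-1}$ and $L_{2j}$ be the sets of tails and heads, respectively, of all level-$j$ links with label $a$. These sets are nonempty. Let $L_i'$ be the set of taps of $L_i$, and define
$$S_{2k}:=L_{2k}\circ_sL_{2k}',\qquad S_i:=L_i\circ_s(L_i'\circ_pS_{i+1})\quad\text{for }i<2k.$$
We call $S_1$ the *tower* of $a$. Its sinks are exactly its taps. The graph $G$ is the parallel composition of all towers, followed serially by the set of all joints. It contains all cable edges, and we give all its other edges weight 0. A source-sink path visits the sets $L_1,\dots,L_i$ of one tower for some $i$, then a tap, and then a joint. Hence $D=2k+2$, and the task weights on any path sum to at most $4k$.

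In the yes case, we remove from each level-$j$ cable the links whose label has color $j$. At least one of any $2k$ consecutive links is removed, so the cables fall into pieces of at most $10k$ tasks. Each piece gets its own resource. The processing cost of a path is then at most $40k^2$. In the tower of $a$, only links of level $\chi(a)$ are cut, and a path contains at most one of them. No other edge of positive weight is cut. Thus $\mathrm{OPT}\le41k^2$.

In the no case, suppose that some allocation costs less than $k^3$. It cuts no edge of weight $k^3$. It also cannot place an entire cable on one resource, because a cable has more than $k^3$ tasks. Therefore every cable contains a cut link. Let $U_j$ be the set of vertices that label no cut link of level $j$. No hyperedge is contained in $U_j$, so the sets $U_1,\dots,U_k$ cannot cover $U$. Consequently, some vertex $a$ labels a cut link in every level. Consecutive sets $L_i$ in the tower of $a$ are completely connected, so these $k$ links lie on a common path. Its transfer cost is at least $k^3$, a contradiction. $\square$

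Hence, approximation within some constant multiple of $\sqrt\rho$, of $\gamma^{1/3}$, or of $D$ is NP-hard once the respective parameter is a sufficiently large constant. The graphs in the proof are listed explicitly. The hardness proof for SPD graphs in [1] allows uniform edge weights, but it needs a concise encoding of exponentially large graphs.

If the weights are unrestricted, two resources already make the problem very hard to approximate.

**Theorem II.3.** Unless P = NP, for no constant $\varepsilon>0$ can task allocation be approximated within $2^{\log^{1-\varepsilon}n}$ in polynomial time, even on SPD graphs with $c=2$.

*Proof.* An instance of Label Cut is an undirected graph with vertex set $U$, two connected terminals $s,t$, and edge labels from $\{1,\dots,L\}$. The goal is to find the fewest labels whose edges separate $s$ from $t$. Unless P = NP, this problem has no polynomial-time $2^{\log^{1-\varepsilon}I}$-approximation for any constant $\varepsilon>0$, where $I$ is the input length [3].

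Let $U_0,\dots,U_L$ be copies of $U$, where $u_i\in U_i$ is the copy of $u$. Put $N:=(L+1)|U|$, let $Z$ be a set of $(L+1)N$ further tasks, and let $G:=U_0\circ_s\dots\circ_sU_L\circ_sZ$. The edges $(u_{i-1},u_i)$ and the edges from $t_L$ to $Z$ have weight $L+1$. An edge $(u_{i-1},v_i)$ has weight 1 if $\{u,v\}$ is an edge with label $i$. All other edges have weight 0. Task $s_0$ has weight $1/N$, and all other tasks have weight $1/n^2$.

Given a label cut of size $k\ge1$, we delete its edges and put all copies of the component of $s$ on one resource. The remaining tasks go to the other resource. The cost is at most $k+2\le3k$.

Conversely, consider an allocation of cost $d$. If $d\ge L+1$, the set of all labels is a label cut of size at most $d$. Otherwise, all copies of each vertex are collocated, and $Z$ is collocated with the copies of $t$ but not with $s_0$. The allocation thus induces an $s$-$t$ cut. Choose one cut edge of $G$ for each label occurring in this cut. The chosen edges with odd labels lie on a common path, and so do those with even labels. Hence at most $2d$ labels occur. The reduction has polynomial size and loses a factor of at most 6, which proves the claim. $\square$

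## III. Algorithm

Ignoring communication loses a factor that is linear in $\rho$. Consider two tasks of weight 1 joined by an edge of weight $2\rho$. Separating them minimizes the processing cost but costs $2+2\rho$ in total, whereas collocating them costs 4.

We therefore start from a relaxation that describes both the loads and the extent to which tasks are separated. It is rounded in two steps: the tasks are grouped into clusters, and the clusters are packed onto resources.

### A. Continuous Relaxation

The *class* of a nonempty resource is its load rounded down to a power of two. In the following definition, $y_{v\lambda}$ indicates that $v$ lies on a resource of class $\lambda$, $m_\lambda$ counts these resources, and $x_{uv}$ indicates that $u$ and $v$ are separated. For $e=(u,v)$ we write $x_e:=x_{uv}$.

**Definition III.1.** A *fractional allocation of value $T$* consists of a set $\Lambda$ of powers of two in $[1,n]$, a pseudometric $x$ on $V$ with values in $[0,1]$, and real numbers $s_v$, $y_{v\lambda}\ge0$, and $m_\lambda\ge1$ for $v\in V$ and $\lambda\in\Lambda$, such that

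$$\sum_{v\in P}w(v)s_v+\sum_{e\in P}b(e)x_e\le T\quad\text{for all paths }P,\tag{1}$$
$$x_e=0\quad\text{if }b(e)>T,\tag{2}$$
$$\sum_{u\in V}(1-x_{uv})\le2s_v\quad\text{for all }v,\tag{3}$$
$$\sum_\lambda y_{v\lambda}=1\quad\text{and}\quad s_v=\sum_\lambda\lambda y_{v\lambda}\quad\text{for all }v,\tag{4}$$
$$\sum_\lambda m_\lambda\le c\quad\text{and}\quad\sum_vy_{v\lambda}\le2\lambda m_\lambda\quad\text{for all }\lambda,\tag{5}$$
$$\tfrac12\sum_\lambda|y_{u\lambda}-y_{v\lambda}|\le x_{uv}\quad\text{for all }u,v.\tag{6}$$

The requirement $m_\lambda\ge1$ reserves a whole resource for every class in use. This is why we need no lower bound on $c$.

**Lemma III.2.** A fractional allocation of value $T\le\mathrm{OPT}$ can be computed in polynomial time.

*Proof.* We try each of the at most $2n$ sets $\Lambda$ and each $\beta\in\{0\}\cup\{b(e):e\in E\}$. We replace (2) by the stronger conditions that $T\ge\beta$ and that $x_e=0$ whenever $b(e)>\beta$. Constraint (1) can be expressed with one variable per task that bounds the longest path ending there. Minimizing $T$ is then a linear program of polynomial size. We return the best solution found.

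Consider an optimal allocation. Let $\Lambda$ be its set of classes, and let $\beta$ be the largest weight of an edge that it cuts, or 0 if there is none. The intended values of the variables are feasible for this choice with $T=\mathrm{OPT}$, because $s_v\le n(r(v))<2s_v$. $\square$

We call a set $K\subseteq V$ *tight* if $x_{uv}\le1/4$ for all $u,v\in K$. For a tight set, (3) gives $\frac34|K|\le2s_v$, and hence
$$|K|\le3s_v\quad\text{for all }v\in K.\tag{7}$$

### B. Discrete Algorithm

A *clustering* is a partition of $V$ into *clusters*. An edge is *crossing* if it joins two different clusters. The *crossing weight* of a path is the total weight of its crossing edges. It bounds the transfer cost of the path in every allocation that keeps each cluster on one resource.

We begin with the packing step.

**Lemma III.3.** Given a fractional allocation and any clustering, one can compute an allocation that keeps each cluster on one resource and has the following property. For every cluster $K$ and every $v\in K$,
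$$n(r(v))\le\max\Big\{|K|,\ 128\max_{u\in K}s_u\Big\},$$
and $n(r(v))\le128s_v$ if $K$ is tight.

*Proof.* Let $\lambda(u)$ be the smallest $\lambda\in\Lambda$ with $\sum_{\mu\le\lambda}y_{u\mu}\ge1/4$, and let $\lambda(K):=\max_{u\in K}\lambda(u)$. By (4) and Markov's inequality, $y_v$ has mass at least $1/2$ on the classes $\mu\le2s_v$. Together with (6), this shows that
$$\lambda(u)\le2s_v\quad\text{whenever }x_{uv}\le1/4.\tag{8}$$
In particular, $\lambda(u)\le2s_u$. By (7) and (8), it suffices to achieve $n(r(v))\le\max\{|K|,64\lambda(K)\}$.

For $\lambda\in\Lambda$, define
$$a_\lambda:=\sum_{\mu\le\lambda}\frac{\mu}{2\lambda}(m_\mu-1)\qquad\text{and}\qquad c_\lambda:=1+\lfloor a_\lambda\rfloor.$$
The classes are distinct powers of two, so $\sum_\lambda a_\lambda\le\sum_\mu(m_\mu-1)\le c-|\Lambda|$. We can therefore reserve $c_\lambda$ resources for each $\lambda$. By (5), the number of tasks $u$ with $\lambda(u)\le\lambda$ is at most
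$$4\sum_{\mu\le\lambda}2\mu m_\mu\le16\lambda(1+a_\lambda)\le32\lambda c_\lambda.$$
This also bounds the total size of the clusters with $\lambda(K)=\lambda$.

We pack these clusters as follows. A cluster with more than $32\lambda$ tasks gets its own resource. The others are added to a resource until its load exceeds $32\lambda$, and then the next resource is opened. Such a resource has load at most $64\lambda$. Fewer than $c_\lambda$ resources can have load greater than $32\lambda$, and at most one further resource is used. Hence the reserved resources suffice. $\square$

Thus tight clusters guarantee a processing cost of at most $128T$ on every path. It remains to find tight clusters with small crossing weight. Algorithm 1 does this by comparing the length of each edge to the fractional loads of its endpoints.

> **Algorithm 1:** cluster$(G,x,s)$
>
> 1. $C:=\{(u,v)\in E : x_{uv}>1/(12\min\{s_u,s_v\})\}$
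> 2. **return** the weakly connected components of $(V,E\setminus C)$

**Lemma III.4.** If $x$ and $s$ satisfy (1)–(3), then Algorithm 1 returns tight clusters, and every path has crossing weight at most $\min\{\sqrt{6\rho},D\}\cdot T$. If all task weights are at least 1, the crossing weight is also at most $\sqrt{3T}\cdot T$.

*Proof.* Let $K$ be a cluster, and let $v\in K$ minimize $s_v$. Every edge of $E\setminus C$ inside $K$ has length at most $1/(12s_v)$. Choose a subset $S\subseteq K$ of size $\min\{|K|,\lfloor3s_v\rfloor+1\}$ that contains $v$ and is connected by such edges. Any two of its tasks are joined by at most $3s_v$ of these edges, so $S$ is tight. By (7), $|S|\le3s_v$, which forces $S=K$.

Every crossing edge lies in $C$. Consider $e=(u,v)\in C$, and put
$$X:=\tfrac12\big(w(u)s_u+w(v)s_v\big),\qquad Y:=b(e)x_e.$$
We have $b(e)\le\rho\,(w(u)+w(v))$ and $1<12\min\{s_u,s_v\}\,x_e$. Therefore
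$$b(e)^2\le12\rho\,(w(u)+w(v))\min\{s_u,s_v\}\cdot b(e)x_e\le24\rho XY\le6\rho\,(X+Y)^2.$$
Each task is incident to at most two edges of a path. By (1), the terms $X+Y$ therefore sum to at most $T$ along any path. This proves the bound $\sqrt{6\rho}\,T$.

An edge $e\in C$ has $x_e>0$, so $b(e)\le T$ by (2). This gives the bound $DT$. If all task weights are at least 1, it also gives $b(e)\le\frac T2(w(u)+w(v))$, and the calculation above applies with $T/2$ in place of $\rho$. $\square$

For deep graphs with very heavy edges, we use ball growing instead.

**Lemma III.5.** If $x$ and $s$ satisfy (1)–(3), one can compute tight clusters such that every path has crossing weight at most $12hT$, where $h:=\lceil\sqrt{n\ln n}\,\rceil$.

*Proof.* While unclustered tasks remain, pick one of them. Let $B_i$ be the set of unclustered tasks within distance $i/(8h)$ of it. Since $1\le|B_0|\le|B_h|\le n$, there is an $i<h$ with $|B_{i+1}|\le n^{1/h}|B_i|$. The set $B_i$ is tight and becomes a cluster, and we *mark* the tasks in $B_{i+1}\setminus B_i$. As $h\ge\ln n$, the total number of marked tasks is at most $(n^{1/h}-1)n\le2n\ln n/h\le2h$.

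By (1), the edges of a path with $x_e>1/(8h)$ weigh at most $8hT$ in total. Every other crossing edge has a marked endpoint, so a path contains at most $4h$ of them. Tasks at distance 0 are never separated, so each of these edges weighs at most $T$ by (2). $\square$

We can now state the main result for general graphs.

**Theorem III.6.** For every directed acyclic graph and every number of resources, task allocation can be approximated in polynomial time within
$$128+\min\Big\{\sqrt{6\rho},\ D,\ 12\big\lceil\sqrt{n\ln n}\,\big\rceil\Big\}.$$

*Proof.* Compute a fractional allocation of value $T\le\mathrm{OPT}$. Form the clusterings of Lemmas III.4 and III.5, pack each of them by Lemma III.3, and return the better allocation. By (1), the processing cost of every path is at most $128T$. Its transfer cost is at most its crossing weight. $\square$

By Theorem II.2, the dependence on $\rho$ and on $D$ is optimal up to constant factors unless P = NP.

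The algorithm also removes the restrictions on the topology and on $c$ from the result of [1]. There, an instance is *computationally constrained* if transfer costs increase the cost of any allocation by at most a constant factor $\kappa$. With all edge weights set to 0, our algorithm has ratio 128. Its output is thus a $128\kappa$-approximation for every computationally constrained instance.

### C. Algorithm for SPD Graphs

In terms of the global ratio, Theorem III.6 gives $O(\sqrt\gamma)$. We now improve this to $O(\gamma^{1/3})$ for SPD graphs. We scale all weights so that the lightest task has weight 1, and set
$$\alpha:=\lceil\gamma^{1/3}\rceil,\qquad\tau:=\alpha^2.$$
Every edge then weighs at most $\alpha^3$.

By the last bound in Lemma III.4, rounding loses only a factor $O(\alpha)$ on an instance of value at most $\tau$. We can also afford to cut a constant number of arbitrary edges of a path for every $\tau$ units of optimal cost. The plan is therefore to split $G$ into instances of value at most $\tau$ so that every path changes between them only $O(\mathrm{OPT}/\tau)$ times.

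A set $A\subseteq V$ is *light* if it is empty or if the algorithm of Lemma III.2, applied to the induced graph $G[A]$ with $|A|$ resources, returns a value of at most $\tau$. Algorithm 2 processes the SPD tree from the leaves to the root. For each tree node it returns a *rank* $k$ and a light *open set* $A$. To *close* a nonempty set means to output it as a *window*. At the end, we also close the open set of the root.

> **Algorithm 2:** windows$(z)$
>
> 1. **if** $z$ is a leaf with task $v$ **then**
> 2. &emsp;**if** $\{v\}$ is light **then return** $(0,\{v\})$
> 3. &emsp;close $\{v\}$ and **return** $(1,\emptyset)$
> 4. $(k_i,A_i):=$ windows$(z_i)$ for the children $z_1,z_2$ of $z$
> 5. **if** $z$ is serial **then** $k:=k_1+k_2$
> 6. **else** $k:=\max\{k_1,k_2\}$; if $k_i<k$ for some $i$, close $A_i$ and set $A_i:=\emptyset$
> 7. **if** $A_1\cup A_2$ is light **then return** $(k,A_1\cup A_2)$
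> 8. close $A_1$ and $A_2$ separately and **return** $(k+1,\emptyset)$

**Lemma III.7.** The windows partition $V$, and each window is light or a single task. Every path contains at most $3\,\mathrm{OPT}/\tau$ edges between different windows.

*Proof.* The first statement is immediate from the algorithm. For the second, fix an optimal allocation of $G$ and measure all path costs under it. If $A$ is not light, then $G[A]$ contains a path of cost greater than $\tau$. Indeed, the restriction of the allocation to $A$ uses at most $|A|$ resources and does not increase any load.

We prove two invariants for the pair $(k,A)$ returned at $z$.

**(I)** Every path $Q$ in $G[A]$, including the empty path, is contained in a source-sink path $P$ of $G_z$ with $d(P)\ge d(Q)+k\tau$.

**(II)** Partition $G_z$ into $A$ and the windows closed within the call for $z$. For a source-sink path $P$ of $G_z$, let $\phi(P)$ count its edges between different parts, plus one if its first task is outside $A$, plus one if its last task is outside $A$. Then $\phi(P)\le3k$.

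Both invariants hold at a leaf, since a task that is not light costs more than $\tau$. At an internal node, we first verify them for the pair $(k,A_1\cup A_2)$ examined in Line 7.

Let $z$ be serial. A path $Q$ splits into a part $Q_1$ in $A_1$ and a part $Q_2$ in $A_2$. Extend them to $P_1$ and $P_2$ by (I), and concatenate these paths. If both parts are nonempty, the edge between them leads from a sink of $G_{z_1}$ to a source of $G_{z_2}$, so it is also the edge between $P_1$ and $P_2$. This proves (I). For (II), split a source-sink path $P$ into $P_1$ and $P_2$. If the edge between them joins different parts, one of its endpoints is outside the open sets and was counted in $\phi(P_1)$ or $\phi(P_2)$. Hence $\phi(P)\le\phi(P_1)+\phi(P_2)\le3k$.

Let $z$ be parallel. After Line 6, only children of rank $k$ contribute to the open set, so (I) is inherited from such a child. For a path in a child of rank $k$, the value of $\phi$ does not change. For a path in a child of smaller rank, it grows by at most 2, to at most $3(k-1)+2$.

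Finally, suppose that Line 8 is reached. Then $G[A_1\cup A_2]$ contains a path of cost greater than $\tau$. By what we just showed, it extends to a source-sink path of cost greater than $(k+1)\tau$. This is (I) for $(k+1,\emptyset)$. Closing the two sets increases $\phi$ by at most 3, namely by one for each end of the path and one for an edge between the children. Thus (II) is preserved.

At the root, (I) gives $k\tau\le\mathrm{OPT}$, and (II) gives the claim. $\square$

Each window is examined as if it had resources of its own. To respect the actual number of resources, we combine the clusters of the windows with a fractional allocation of the whole graph.

**Theorem III.8.** On SPD graphs with any number of identical resources, task allocation can be approximated in polynomial time within $O(\gamma^{1/3})$.

*Proof.* Compute a fractional allocation of $G$ of value $T\le\mathrm{OPT}$, and denote its metric and loads by $x$ and $s$. If $T\le\tau$, Lemmas III.3 and III.4 yield an allocation of cost at most $(128+\sqrt3\,\alpha)T$. We may thus assume $T>\tau$, and hence $\mathrm{OPT}>\tau$.

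Compute the windows. Apply Algorithm 1 to every light window, using that window's own fractional allocation, and make every other window a singleton cluster. Let $K_1(v)$ be the resulting cluster of $v$, and let $C_1$ be the set of crossing edges.

Fix a path $P$. By Lemma III.7, the windows divide it into at most $4\,\mathrm{OPT}/\tau$ segments. On a segment in a light window, (1) and (7) for that window give $\sum_vw(v)|K_1(v)|\le3\tau$. The remaining tasks of $P$ are singleton clusters of total weight at most $\mathrm{OPT}$. Hence
$$\sum_{v\in P}w(v)|K_1(v)|\le13\,\mathrm{OPT}.\tag{9}$$
By Lemma III.4, each segment has crossing weight at most $\sqrt{3\tau}\,\tau\le2\alpha^3$. Including the edges between windows, the edges of $P$ in $C_1$ weigh at most $(8+3)\alpha^3\,\mathrm{OPT}/\tau=11\alpha\,\mathrm{OPT}$.

Let $C_2$ consist of all edges with $x_e>1/(4\alpha)$ and all edges incident to a task with $s_v>\tau$. An edge of the first kind weighs at most $4\alpha\,b(e)x_e$. The at most two edges of $P$ at a task with $s_v>\tau$ weigh at most $2\alpha^3\le2\alpha\,w(v)s_v$ together. By (1), the edges of $P$ in $C_2$ weigh at most $4\alpha T$.

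The final clusters are the weakly connected components of $(V,E\setminus(C_1\cup C_2))$. We pack them by Lemma III.3, using the fractional allocation of $G$. The transfer cost of $P$ is at most $15\alpha\,\mathrm{OPT}$.

To bound the processing cost, let $K\subseteq K_1(v)$ be the final cluster of a task $v$. If $|K|\le\alpha$, then $K$ is tight, because it is connected by edges of length at most $1/(4\alpha)$. In this case $n(r(v))\le128s_v$. If $|K|>\alpha$, then every $u\in K$ is incident to an edge outside $C_2$, so $s_u\le\tau$. In this case
$$n(r(v))\le\max\{|K|,128\alpha^2\}\le128\alpha\,|K_1(v)|.$$
By (1) and (9), the processing cost of $P$ is at most $128T+128\cdot13\,\alpha\,\mathrm{OPT}$. Thus $d(G)\in O(\alpha\,\mathrm{OPT})$. $\square$

By Theorem II.2(b), this ratio is optimal up to a constant factor unless P = NP, even for unit task weights.

### D. Resources of Different Speeds

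We finally let each resource $R$ have a speed $\sigma(R)\in(0,1]$, where the fastest has speed 1. A task $v$ on $R$ has processing cost $w(v)n(R)/\sigma(R)$. Transfer costs and the definition of $\rho$ are unchanged. Since Lemmas III.4 and III.5 use only (1)–(3), we only have to adapt the rest of the relaxation and the packing step.

**Theorem III.9.** For every directed acyclic graph and resources of arbitrary speeds, task allocation can be approximated in polynomial time within $O(\min\{\sqrt\rho,D,\sqrt{n\log n}\})$.

*Proof.* Let $\ell:=\lfloor\log_2n\rfloor+1$ be the number of possible classes.

*Reducing the number of speeds.* We round all speeds down to powers of two, which loses a factor of at most 2. If $c>\ell$, let $\sigma^*$ be the speed of the $(\ell+1)$-st fastest resource, and discard all resources slower than $\sigma^*/n$. At most $2\ell$ distinct speeds remain.

Discarding loses a factor of at most 3. In an optimal allocation, one of the $\ell+1$ fastest resources is idle, or two of them have the same class. In the latter case, we move the tasks of the slower one to the faster one, which at most triples the processing costs on both. The idle resource can now take all tasks from the discarded resources without increasing their costs. No additional edge is cut. From now on we work with the modified instance.

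*Guessing hosts.* A *configuration* is a pair $t=(R,\lambda)$ of a resource and a class. We write $\lambda_t:=\lambda$ and call $\delta_t:=\lambda/\sigma(R)$ its *delay*. We say that $t'$ *dominates* $t$ if $\lambda_{t'}\ge\lambda_t$ and $\delta_{t'}\le\delta_t$.

Among the configurations used by an optimal allocation, let $t_1$ have minimum delay. As long as possible, let $t_{i+1}$ have minimum delay among the used configurations of class larger than $\lambda_{t_i}$. We call $t_1,t_2,\dots$ the *hosts*. Every used configuration is dominated by a host.

The delays of the hosts are nondecreasing. Hence, from one host to the next, the speed grows by at most the same factor as the class. Follow the speeds of the hosts through the sorted list of distinct speeds, starting at the fastest. This walk takes at most $\ell$ steps up, and therefore at most $3\ell$ steps down. It is described by a word of length at most $5\ell$ over the symbols *up*, *down*, and *select*. There are at most $2^\ell$ choices for the classes, and resources of equal speed are interchangeable. So we can try all $2^{O(\ell)}=n^{O(1)}$ possibilities for the hosts.

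*The relaxation.* We use variables $m_t\ge0$ and $y_{vt}\ge0$ for all configurations $t$ that are dominated by a host. We require that $m_t=1$ for the hosts and that the values $m_t$ of each resource sum to at most 1. We keep (1)–(3) and replace (4)–(6) by
$$\sum_ty_{vt}=1,\qquad s_v=\sum_t\delta_ty_{vt},\qquad\sum_vy_{vt}\le2\lambda_tm_t,\qquad\tfrac12\sum_t|y_{ut}-y_{vt}|\le x_{uv}.$$
In addition, for every task $v$ and class $\lambda$, we require
$$\sum_{u\in V}\max\Big\{0,\ \sum_{t:\lambda_t\le\lambda}y_{vt}-x_{uv}\Big\}\le2\lambda.\tag{10}$$
For the correct hosts, the optimal allocation satisfies these constraints. In particular, (3) holds because $\delta_t\ge\lambda_t$. The left side of (10) is the load of the resource of $v$ if its class is at most $\lambda$, and 0 otherwise. As in Lemma III.2, we obtain a solution whose value $T$ is at most the optimum. Lemmas III.4 and III.5 provide tight clusters with the desired crossing weight.

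*Packing.* Let $K$ be a cluster, and let $v\in K$ minimize $s_v$. A configuration $t$ is *good* for $K$ if $\delta_t\le8s_v$ and $|K|\le8\lambda_t$. A configuration that dominates a good one is also good.

By Markov's inequality, $y_v$ has mass at most $1/8$ on delays above $8s_v$. It has mass less than $1/2$ on classes below $|K|/8$. Otherwise, (10) for the largest such class $\lambda$ would give $|K|/4\le2\lambda<|K|/4$. So $y_v$ has mass at least $3/8$ on good configurations. As $K$ is tight, $y_u$ has mass at least $1/8$ on them for every $u\in K$.

We distribute a volume of $|K|$ over the good configurations in proportion to $\sum_{u\in K}y_{ut}$. Summed over all clusters, configuration $t$ receives a volume of at most $8\sum_uy_{ut}\le16\lambda_tm_t$.

Next we select one configuration per resource, using the slot technique of [4]. For each class $\lambda$, arrange its configurations in order of nondecreasing delay as consecutive intervals of lengths $m_t$, starting at 0. Spread the volume of each configuration evenly over its interval, and divide the line into unit *slots*. A slot holds a volume of at most $16\lambda$.

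The intervals of any resource have total length at most 1. By Hall's theorem, we can assign to every completely covered slot a configuration that overlaps it in positive length, using each resource at most once over all classes. The resource of a host has only one interval of positive length, so this does not conflict with the hosts.

For $i\ge1$, we move the volume of slot $i+1$ to the configuration assigned to slot $i$. The volume of slot 1 goes to a host that dominates the first configuration of the class. Volume moves only to dominating configurations, so it stays on good ones. A resource with configuration $t$ now holds a volume of at most $16\lambda_t+16\sum_{\mu\le\lambda_t}\mu\le48\lambda_t$.

By the rounding theorem of Lenstra, Shmoys, and Tardos [5], a fractional assignment of jobs to machines can be made integral in polynomial time, using only pairs from its support. The load of each machine grows by at most the largest size of a job fractionally assigned to it. We apply this to the clusters and obtain loads of at most $56\lambda_t$. A task $u$ on a resource with configuration $t$ then has processing cost at most $56\,w(u)\delta_t\le448\,w(u)s_u$. By (1), every path has processing cost at most $448T$, which completes the proof. $\square$

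## IV. Related Work

The closest work is that of Eidenbenz and Locher [1], who introduced the problem and the class of SPD graphs. They also round a continuous relaxation, but theirs contains no transfer costs and is solved by recursion on the SPD tree. Latency-oriented placement of streaming tasks has since been studied in related models (see, e.g., [6], [7]). We are not aware of published improvements to the guarantees of [1], or of inapproximability results for its model.

In scheduling with communication delays, the ratio between computation and communication is known as the granularity of a task graph [8]. Davies et al. [9] and Maiti et al. [10] obtained polylogarithmic approximations of the makespan for a uniform delay. Like us, Davies et al. derive from a linear program a metric that measures the separation of jobs, and cluster the jobs with it. Guruswami, Ren, and Tang [11] ruled out constant-factor approximations for non-uniform delays unless P = NP. These results do not directly carry over to stream processing. A scheduled job occupies its machine once, whereas a streaming task slows down all collocated tasks permanently.

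Several of our ingredients are classical. Constraint (3) is a spreading constraint in the sense of Even et al. [12], and Lemma III.5 uses region growing [13]. The use of Markov's inequality in the packing steps is the filtering technique of Lin and Vitter [14]. Rounding a linear program with critical-path constraints is familiar from the discrete time-cost trade-off problem [15]. Section III-D builds on [4] and [5]. Our lower bounds rest on the hardness of rainbow coloring [2] and of Label Cut [3]. The latter paper also gives an approximation ratio for Label Cut that is the square root of the number of edges up to a constant factor, which resembles our bound in terms of $n$.

## V. Conclusion

Unless P = NP, the best polynomial-time approximation ratio for task allocation is $\Theta(\sqrt\rho)$ for a fixed local communication-to-computation ratio $\rho$, when the number of resources is part of the input. This holds for SPD graphs and for arbitrary directed acyclic graphs, with identical or different speeds. In the same sense, the best ratio for SPD graphs on identical resources is $\Theta(\gamma^{1/3})$ in terms of the global ratio.

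Two gaps remain. For arbitrary graphs, our bounds in terms of the global ratio are $\Omega(\gamma^{1/3})$ and $O(\sqrt\gamma)$. For unrestricted weights, the optimal dependence on the number of tasks lies between $2^{\log^{1-\varepsilon}n}$ and $O(\sqrt{n\log n})$. We have also not considered transfer costs that depend on the pair of resources.
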